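\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite,hyperref}
\DeclareMathOperator{\spn}{span}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{flushleft}
{\Large\bfseries A short common proof of the consistency and independence theorems for zero-determinant strategies}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A zero-determinant (ZD) strategy lets one player of a repeated game impose a linear relation on average payoffs.
For memory-one strategies in games with finitely many players and actions and with public monitoring, Ueda and Tanaka proved two theorems on the simultaneous use of ZD strategies.
The imposed relations always have a common solution, and they are independent if the strategy vectors have no zero elements.
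In this paper, we obtain both theorems by evaluating one sum of non-negative terms at one state of the game.
The proof uses no Markov chain, stationary distribution, limit or rank criterion.
It also shows that one player may be exempted from the hypothesis of the independence theorem.

\section*{Introduction}
Press and Dyson~\cite{PreDys2012} found that a player of the repeated prisoner's dilemma can impose a linear relation on the two average payoffs, whatever her opponent does.
Their zero-determinant (ZD) strategies were explained by Akin~\cite{Aki2016} through an identity for the long-run distribution of play, and were carried over to games with more players and more actions~\cite{HWTN2014,McAHau2016,HDND2016}.
Later work determined when ZD strategies exist under perfect monitoring~\cite{Ued2022}, which constraints can be enforced with arbitrary memory in two-player discounted games~\cite{DimMcA2025}, and what a ZD strategy enforces when the long-run distribution does not exist~\cite{Ued2026}.

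Ueda and Tanaka~\cite{UedTan2020} studied several players using ZD strategies at once.
Their main result is that the imposed relations are \emph{consistent}, which extends a result of He et al.~\cite{HDND2016} on equalizer strategies.
Its proof takes a stationary distribution of the joint Markov chain, extends Akin's identity to public monitoring, and applies the Rouch\'e--Capelli theorem.
Their second result is that the relations are \emph{independent} when the strategy vectors have no zero elements.
It has a separate proof, which analyzes signs at actions with extremal coefficients.
We know of no later work that simplifies these proofs.

This paper makes three contributions.
First, we prove consistency without any reference to the dynamics of the game.
Second, the same few lines prove independence, and they need the hypothesis on zero elements for only all but one of the ZD players.
Third, we give one short derivation of the two impossibility results of Ref.~\cite{UedTan2020} for weakly symmetric games with at least two players.
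The proofs rely on no cited result.

We remark on the origin of the method.
Evaluating at an extremum is the classical maximum principle, used in game theory for instance by Hart and Schmeidler~\cite{HarSch1989}.
Its application to ZD strategies is due to Ueda and Tanaka, whose proof of independence~\cite[Lemma~2]{UedTan2020} is the closest precursor of ours; see also Ref.~\cite{Ued2022}.
We add two observations.
Writing a combination of strategy vectors as an expected increment removes the case analysis of signs.
The resulting argument applies to a sum equal to \emph{any} constant, so that consistency needs no separate probabilistic proof.

\section*{Setup}
We use the model of Ref.~\cite{UedTan2020}, without discounting.
Player $n\in\{1,\ldots,N\}$ has actions $1,\ldots,M_n$.
A state is an action profile $\bm{\sigma}=(\sigma_1,\ldots,\sigma_N)$.
There are $M\equiv\prod_nM_n$ states, and we identify real functions of the state with vectors in $\mathbb{R}^M$.
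The payoff vector of player $n$ is $\bm{s}_n$, and $\mathbf{1}$ is the vector of all ones.

After a round in state $\bm{\sigma}$, a public signal $\tau$ is drawn with probability $W(\tau|\bm{\sigma})$, and player $n$ chooses her next action $a$ with probability $\hat T_n(a|\sigma_n,\tau)$.
Given $\bm{\sigma}$, she therefore chooses $a$ with probability $T_n(a|\bm{\sigma})\equiv\sum_\tau W(\tau|\bm{\sigma})\hat T_n(a|\sigma_n,\tau)$.
Perfect monitoring is the case $\tau=\bm{\sigma}$.
The only properties of $T_n$ that we use are
\begin{equation}
 T_n(a|\bm{\sigma})\ge0,\qquad \sum_{a=1}^{M_n}T_n(a|\bm{\sigma})=1.
 \label{eq:prob}
\end{equation}

\section*{Results}
\subsection*{Zero-determinant strategies}
Let $\mathcal{T}_n$ be the $M\times M_n$ matrix with elements
\begin{equation}
 \tilde T_n(a|\bm{\sigma})\equiv T_n(a|\bm{\sigma})-\delta_{a,\sigma_n}.
 \label{eq:PD}
\end{equation}
Its columns are the \emph{strategy vectors} of player $n$, and $\spn\mathcal{T}_n$ denotes their span.
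We call $\mathcal{T}_n$ \emph{zero-free} if none of its elements is zero.
For any $\bm{c}\in\mathbb{R}^{M_n}$, the normalization in Eq.~\eqref{eq:prob} gives
\begin{equation}
 (\mathcal{T}_n\bm{c})(\bm{\sigma})=\sum_{a=1}^{M_n}T_n(a|\bm{\sigma})\,\bigl[c(a)-c(\sigma_n)\bigr].
 \label{eq:inc}
\end{equation}
If $c(a)$ is read as a score attached to action $a$, this is the expected increment of the player's score in one round.

Put $\mathcal{S}\equiv(\mathbf{1},\bm{s}_1,\ldots,\bm{s}_N)$ and $V_n\equiv\spn\mathcal{T}_n\cap\spn\mathcal{S}$.
The three definitions below are those of Ref.~\cite{UedTan2020}.

\begin{definition}
The strategy $\mathcal{T}_n$ is a \emph{ZD strategy} if $V_n\neq\{\mathbf{0}\}$.
\end{definition}

The relations that such a strategy imposes on the vector $\bm{e}=(1,e_1,\ldots,e_N)^\mathsf{T}$ of average payoffs are $\bm{e}^\mathsf{T}\bm{\alpha}=0$ for all $\bm{\alpha}\in\mathbb{R}^{N+1}$ with $\mathcal{S}\bm{\alpha}\in V_n$.

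\subsection*{Consistency}
Let $N'$ be a set of players who use ZD strategies, and put $V\equiv\sum_{n\in N'}V_n$.

\begin{definition}
The ZD strategies of the players in $N'$ are \emph{consistent} if some $\bm{e}\in\{1\}\times\mathbb{R}^N$ satisfies $\bm{e}^\mathsf{T}\bm{\alpha}=0$ for all $\bm{\alpha}$ with $\mathcal{S}\bm{\alpha}\in V$.
\end{definition}

\begin{proposition}[{\cite[Proposition~1]{UedTan2020}}]
\label{prop:cons}
For every $N'$ and every choice of ZD strategies by its members, these strategies are consistent.
\end{proposition}

We deduce this from the following lemma.
Its proof, given in Methods, consists of evaluating Eq.~\eqref{eq:inc} at a state where no player's score can decrease.

\begin{lemma}
\label{lem:main}
Suppose that $\bm{v}_1+\cdots+\bm{v}_N=\gamma\mathbf{1}$, where $\bm{v}_n\in\spn\mathcal{T}_n$ and $\gamma\in\mathbb{R}$.
Then $\gamma=0$, and $\bm{v}_n=\mathbf{0}$ for every $n$ such that $\mathcal{T}_n$ is zero-free.
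\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
By Lemma~\ref{lem:main}, $\mathbf{1}\notin V$.
Hence there is a linear functional $\varphi$ on $\mathbb{R}^M$ that vanishes on $V$ and has $\varphi(\mathbf{1})=1$.
Put $\bm{e}\equiv(1,\varphi(\bm{s}_1),\ldots,\varphi(\bm{s}_N))^\mathsf{T}$.
Then $\bm{e}^\mathsf{T}\bm{\alpha}=\varphi(\mathcal{S}\bm{\alpha})=0$ whenever $\mathcal{S}\bm{\alpha}\in V$.
\end{proof}

\subsection*{Independence}
We next ask whether the relations of different players can be redundant.

\begin{definition}
The ZD strategies of the players in $N'$ are \emph{independent} if every family $(\bm{v}_n)_{n\in N'}$ with $\bm{v}_n\in V_n\setminus\{\mathbf{0}\}$ is linearly independent.
\end{definition}

\begin{proposition}
\label{prop:ind}
If $\mathcal{T}_n$ is zero-free for all $n\in N'$ with at most one exception, then the ZD strategies of the players in $N'$ are independent.
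\end{proposition}

\begin{proof}
Let $\sum_{n\in N'}b_n\bm{v}_n=\mathbf{0}$ with $\bm{v}_n\in V_n\setminus\{\mathbf{0}\}$.
By Lemma~\ref{lem:main}, $b_n\bm{v}_n=\mathbf{0}$ whenever $\mathcal{T}_n$ is zero-free.
At most one term remains, and it vanishes because the sum does.
Thus every $b_n$ is zero.
\end{proof}

The case with no exception is Proposition~2 of Ref.~\cite{UedTan2020}.
An example from that paper shows that two exceptions cannot be allowed.
In the prisoner's dilemma, with $\bm{s}_1=(R,S,T,P)^\mathsf{T}$ and $\bm{s}_2=(R,T,S,P)^\mathsf{T}$, let both players use tit-for-tat.
Then $V_1$ and $V_2$ both contain $(0,-1,1,0)^\mathsf{T}=(\bm{s}_1-\bm{s}_2)/(T-S)$.

\subsection*{Multiple linear relations by one player}
A player $k$ with $\dim V_k=N$ fixes all the average payoffs by herself.
Lemma~\ref{lem:main} also explains why this is difficult in symmetric games.
For a permutation $\pi$ of the players, write $\bm{\sigma}_\pi\equiv(\sigma_{\pi(1)},\ldots,\sigma_{\pi(N)})$.
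The game is \emph{symmetric with respect to $\pi$} if $M_{\pi(n)}=M_n$ and $s_{\pi(n)}(\bm{\sigma})=s_n(\bm{\sigma}_\pi)$ for all $n$ and $\bm{\sigma}$.

\begin{proposition}
\label{prop:sym}
Suppose that the game is symmetric with respect to a permutation $\pi$ with $\pi(k)\neq k$, and that $\dim V_k=N$.
Then $\mathcal{T}_k$ has a zero element, and each payoff vector $\bm{s}_n$ takes the same value at two different states.
\end{proposition}

The proof is in Methods.
A game is \emph{weakly symmetric} if its symmetries can carry any player to any other.
In such a game with $N\ge2$, a suitable $\pi$ exists for every $k$, and the two conclusions give Propositions~3 and~4 of Ref.~\cite{UedTan2020}.

\section*{Discussion}
We have shown that consistency, and independence under the zero-free hypothesis, both follow from the fact that a score at its minimum cannot decrease.
The inequality gives consistency, and its equality case gives independence.

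There is another short route to consistency alone, implicit in Ref.~\cite{UedTan2020}.
One forms the joint Markov chain, takes a stationary distribution $\bm{\rho}$, proves Akin's identity $\bm{\rho}^\mathsf{T}\mathcal{T}_n=\mathbf{0}^\mathsf{T}$, and sets $\bm{e}=\mathcal{S}^\mathsf{T}\bm{\rho}$.
That route identifies a solution realized in play, which our functional $\varphi$ need not do, and Akin's identity remains the reason why actual payoffs obey the relations.
However, it depends on the existence theorem for stationary distributions, and it leaves independence to a second argument.
In the present proof, Eq.~\eqref{eq:key} below replaces the existence theorem, Akin's identity and the second argument together.

We finally remark on discounting.
With a discount factor $0\le\lambda<1$ and an initial mixed action $p_n$, ZD strategies are defined by replacing $T_n(a|\bm{\sigma})$ in Eq.~\eqref{eq:PD} with $\lambda T_n(a|\bm{\sigma})+(1-\lambda)p_n(a)$~\cite{McAHau2016,TSWW2021}.
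This quantity again satisfies Eq.~\eqref{eq:prob}, so Propositions~\ref{prop:cons} and~\ref{prop:ind} hold for the modified matrices with the same proofs.
If $0<p_n(a)<1$ for every $a$, the modified matrix of player $n$ is automatically zero-free.

\section*{Methods}
\subsection*{Proof of Lemma~\ref{lem:main}}
After changing the signs of all the $\bm{v}_n$ if necessary, we may assume $\gamma\le0$.
Write $\bm{v}_n=\mathcal{T}_n\bm{c}_n$, and let $\sigma_n^*$ be an action that minimizes $c_n$.
At the state $\bm{\sigma}^*=(\sigma_1^*,\ldots,\sigma_N^*)$, Eq.~\eqref{eq:inc} gives
\begin{equation}
 0\ \ge\ \gamma\ =\ \sum_{n=1}^N\sum_{a=1}^{M_n}T_n(a|\bm{\sigma}^*)\,\bigl[c_n(a)-c_n(\sigma_n^*)\bigr].
 \label{eq:key}
\end{equation}
Every term on the right is non-negative, so every term is zero and $\gamma=0$.
If $\mathcal{T}_n$ is zero-free, then $T_n(a|\bm{\sigma}^*)=\tilde T_n(a|\bm{\sigma}^*)\neq0$ for all $a\neq\sigma_n^*$.
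Hence $c_n$ is constant, and $\bm{v}_n=\mathbf{0}$ by Eq.~\eqref{eq:inc}.
\qed

\subsection*{Proof of Proposition~\ref{prop:sym}}
The statement involves the strategy of player $k$ only, so we may assign to player $l\equiv\pi(k)$ the probabilities $T_l(a|\bm{\sigma})\equiv T_k(a|\bm{\sigma}_\pi)$.
They need not be realizable with the given signals, since Lemma~\ref{lem:main} uses only Eq.~\eqref{eq:prob}.
Because $(\bm{\sigma}_\pi)_k=\sigma_l$, we have $(\mathcal{T}_l\bm{c})(\bm{\sigma})=(\mathcal{T}_k\bm{c})(\bm{\sigma}_\pi)$ for all $\bm{c}$.
The substitution $\bm{\sigma}\mapsto\bm{\sigma}_\pi$ thus defines a linear bijection of $\mathbb{R}^M$ that maps $\spn\mathcal{T}_k$ onto $\spn\mathcal{T}_l$.
By symmetry it permutes the columns of $\mathcal{S}$, so $\dim V_l=\dim V_k=N$.

By Lemma~\ref{lem:main}, neither $V_k$ nor $V_l$ contains $\mathbf{1}$.
Hence the $N+1$ columns of $\mathcal{S}$ are linearly independent, and
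\begin{equation}
 \spn\mathcal{S}=V_k\oplus\mathbb{R}\mathbf{1}=V_l\oplus\mathbb{R}\mathbf{1}.
\end{equation}
Fix $n$ and write $\bm{s}_n=\bm{v}+C\mathbf{1}=\bm{v}'+C'\mathbf{1}$ with $\bm{v}\in V_k$ and $\bm{v}'\in V_l$.
Here $\bm{v}\neq\mathbf{0}$, because $\bm{s}_n$ and $\mathbf{1}$ are linearly independent.
Lemma~\ref{lem:main}, applied to $\bm{v}-\bm{v}'=(C'-C)\mathbf{1}$, shows that $\bm{v}=\bm{v}'$ and that $\mathcal{T}_k$ is not zero-free.

For the second conclusion we compare two extremal states, as in Ref.~\cite{UedTan2020}.
Write $\bm{v}=\mathcal{T}_k\bm{c}=\mathcal{T}_l\bm{c}'$.
At a state where $\sigma_k$ minimizes $c$ and $\sigma_l$ maximizes $c'$, Eq.~\eqref{eq:inc} gives both $v(\bm{\sigma})\ge0$ and $v(\bm{\sigma})\le0$, so $s_n(\bm{\sigma})=C$.
The same holds at a state where $\sigma_k$ maximizes $c$ and $\sigma_l$ minimizes $c'$.
These two states are different, since $\bm{v}\neq\mathbf{0}$ implies that $c$ is not constant.
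\qed

\begin{thebibliography}{99}

\bibitem{PreDys2012}
Press WH, Dyson FJ.
Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent.
Proc Natl Acad Sci USA. 2012;109:10409.

\bibitem{Aki2016}
Akin E.
The iterated Prisoner's Dilemma: good strategies and their dynamics.
In: Ergodic Theory, Advances in Dynamical Systems. De Gruyter; 2016. p.~77.

\bibitem{HWTN2014}
Hilbe C, Wu B, Traulsen A, Nowak MA.
Cooperation and control in multiplayer social dilemmas.
Proc Natl Acad Sci USA. 2014;111:16425.

\bibitem{McAHau2016}
McAvoy A, Hauert C.
Autocratic strategies for iterated games with arbitrary action spaces.
Proc Natl Acad Sci USA. 2016;113:3573.

\bibitem{HDND2016}
He X, Dai H, Ning P, Dutta R.
Zero-determinant strategies for multi-player multi-action iterated games.
IEEE Signal Process Lett. 2016;23:311.

\bibitem{Ued2022}
Ueda M.
Necessary and sufficient condition for the existence of zero-determinant strategies in repeated games.
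J Phys Soc Jpn. 2022;91:084801.

\bibitem{DimMcA2025}
Dimou N, McAvoy A.
Expectation-enforcing strategies for repeated games.
arXiv:2511.19828; 2025.

\bibitem{Ued2026}
Ueda M.
Performance of zero-determinant strategies in repeated games without discounting.
arXiv:2610.02645; 2026.

\bibitem{UedTan2020}
Ueda M, Tanaka T.
Linear algebraic structure of zero-determinant strategies in repeated games.
PLOS ONE. 2020;15:e0230973. arXiv:1807.00472.

\bibitem{HarSch1989}
Hart S, Schmeidler D.
Existence of correlated equilibria.
Math Oper Res. 1989;14:18.

\bibitem{TSWW2021}
Tan R, Su Q, Wu B, Wang L.
Payoff control in repeated games.
arXiv:2108.12644; 2021.

\end{thebibliography}

\end{document}
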